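# Contact resistance and change point estimation for a stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change point problem for the stochastic heat equation has so far been studied under perfect thermal contact between the two materials. We ask whether local measurements at resolution $\delta$ can verify this assumption, and what is lost without it. An unknown contact resistance $r\ge0$ is placed at the unknown change point $\tau$. We determine the minimax rates for both parameters, for every order of magnitude of $r=O(1)$ and every jump height with $|\eta|\gg\delta$. One estimator attains all these rates without knowledge of the diffusivities. At perfect contact the model is singular, because a small resistance imitates a displacement of the interface. As a result, the minimax rate for $\tau$ is $\delta^{3/2}|\eta|^{-1/2}$. Imperfect contact becomes detectable at $r\asymp\delta^{3/2}|\eta|^{1/2}$, whereas $r\asymp\delta^2$ is the threshold for known $\tau$. A fixed resistance is estimated at the optimal rate $\delta^{1/2}$, with a studentised normal limit. It allows an interface lying inside a measurement kernel to be located at the optimal rate $\delta^{5/2}$.

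## 1 Introduction

Where two materials meet, the temperature is in general discontinuous. Its jump is proportional to the heat flux, and the constant of proportionality is the contact or Kapitza resistance [9]. The same transmission condition describes a thin insulating film or a semipermeable membrane [5]. Statistical methods for interfaces should therefore be able to measure the quality of the contact as well as its position.

Reiß, Strauch and Trottner [7] introduced change point estimation for the stochastic heat equation, using the local measurements of [1]. For a diffusivity with a non-vanishing jump $\eta$ at $\tau$, they estimate $\tau$ at the rate $\delta$ of the spatial resolution. For $\delta^{3/2}\ll\eta\ll\delta$, they prove a limit theorem at rate $\delta^3/\eta^2$. Tiepner and Trottner [10] treat interfaces in higher dimensions, with rates no faster than $\delta$. Both papers use the operator $\nabla\theta\nabla$, whose domain enforces perfect contact.

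For deterministic heat conduction, the recovery of a contact coefficient or a contact point is an established inverse problem, see for instance [11, 13]. Van Werde and Sanders [12] recover semipermeable barriers from a Brownian trajectory. We know of no earlier result on inference for a transmission condition in an SPDE.

We add an unknown resistance $r$ to the model of [7] and prove matching upper and lower bounds for $|\eta|\gg\delta$. For a jump height of order one, the optimal rates are as follows.

| resistance | rate for $\tau$ | rate for $r$ |
|---|---|---|
| $0\le r\le\delta^{3/2}$ | $\delta^{3/2}$ | $\delta^{3/2}$ |
| $\delta^{3/2}\le r\le\delta$ | $\delta^3/r$ | $\delta^3/r$ |
| $\delta\le r\lesssim1$ | $\delta^2$, and $\delta^{5/2}r^{-1/2}$ inside a kernel | $\delta^{1/2}r^{3/2}$ |

All rates for $\tau$ improve on the rate $\delta$, although the model is larger. The first two rows reflect a confounding of $\tau$ and $r$. It has the unexpected consequence that a stronger contrast between the materials makes a faulty contact harder to detect.

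Section 2 sets up the model and explains the confounding. Section 3 contains the estimator, its rates, the lower bounds and the limit theorem, and Section 4 discusses them. Appendix A proves the auxiliary concentration results. Appendix B proves the information inequality behind the lower bounds.

## 2 Background

Let $\theta=\theta_-\mathbf 1_{(0,\tau)}+\theta_+\mathbf 1_{[\tau,1)}$ and $Au=-\theta u''$ on $(0,1)\setminus\{\tau\}$. The domain of $A$ consists of the functions that are $H^2$ on both sides of $\tau$, vanish at $0$ and $1$, and satisfy

$$J_u:=\theta u'\ \text{ is continuous at }\tau,\qquad [u]:=u(\tau+)-u(\tau-)=rJ_u(\tau).\tag{2.1}$$

For a cylindrical Brownian motion $W$ on $L^2((0,1))$, consider

$$dX(t)=-AX(t)\,dt+dW(t),\qquad X(0)=0,\qquad t\in[0,T].\tag{2.2}$$

The case $r=0$ is the model of [7]. We assume $\theta_\pm\in[\underline\theta,\overline\theta]\subset(0,\infty)$, $\tau\in[\tau_0,1-\tau_0]$ with $0<\tau_0<1/4$, and $r\in[0,\bar r]$. These bounds and $T$ are fixed and known. Put

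$$\eta=\theta_+-\theta_-,\qquad a=1/\theta_--1/\theta_+,$$

so that $|a|\asymp|\eta|$. All four parameters may depend on $\delta$. Asymptotic statements hold along arbitrary parameter sequences, and hence uniformly. Unless stated otherwise, implied constants depend only on the bounds, on $T$ and on the kernel $K$ below.

### 2.1 Observation scheme

Let $K\in C^\infty(\mathbb R)$ have support in $[-1/2,1/2]$ and $L^2$-norm $\|K\|=1$. For $\delta=1/n$, put $x_i=(i-\frac12)\delta$ and $K_{\delta,i}=\delta^{-1/2}K((\cdot-x_i)/\delta)$. As in [7], the data are

$$\langle X(t),K_{\delta,i}\rangle,\quad\langle X(t),K_{\delta,i}''\rangle,\qquad t\in[0,T],\quad i=1,\dots,n,$$

and $\delta\to0$. We assume $K\ge0$, as is natural for a point spread function. The lower bounds do not use this assumption.

### 2.2 General setting

The operator $A$ is self-adjoint with form

$$\mathcal E(u)=\int\theta(u')^2+r^{-1}[u]^2 .$$

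The form is defined on functions that are $H^1$ on both sides of $\tau$ and vanish at the endpoints. For $r=0$, the last term is replaced by the constraint $[u]=0$. Dropping this term or constraint and applying the min–max principle shows that the eigenvalues satisfy $\lambda_j\gtrsim j^2$. Thus $X(t)=\int_0^te^{-(t-s)A}dW(s)$ is an $L^2$-valued solution of (2.2).

In all constructions and proofs we replace $X$ by $\delta^{-1/2}X(\delta^2t,\delta x)$ and keep the symbols $X,W,A,\mathcal E$. The rescaled process solves the same equation on $(0,n)$, with horizon, change point and resistance

$$N=Tn^2,\qquad \xi=\tau/\delta,\qquad\rho=r/\delta\le\bar rn .$$

Write $X_\varphi=\langle X,\varphi\rangle$ and $K_i=K(\cdot-i+\frac12)$. The data are now $X_{K_i}$ and $X_{K_i''}$ on $[0,N]$. We shall use

$$\mathbb E[X_\varphi(t)X_\psi(t)]=\tfrac12\langle A^{-1}(1-e^{-2tA})\varphi,\psi\rangle,\qquad \langle(A+s)^{-1}\varphi,\varphi\rangle=\sup_u\frac{\langle u,\varphi\rangle^2}{\mathcal E(u)+s\|u\|^2}\quad(s\ge0).\tag{2.3}$$

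Integrating $(u^2)'$ from the endpoints gives

$$\|u\|_\infty^2\lesssim\|u\|\,\mathcal E(u)^{1/2}\lesssim n\,\mathcal E(u).\tag{2.4}$$

Finally, introduce the *resistance measure* $\mu(dx)=dx/\theta(x)+\rho\,\mathrm{Dirac}_\xi(dx)$, with primitive

$$M(x)=(x-\xi)/\theta(x)+\rho\mathbf 1_{\{x>\xi\}}.$$

For $u\in\operatorname{dom}(A)$, condition (2.1) gives $du=J_u\,d\mu$ and $Au=-J_u'$.

### 2.3 Motivation: a moment problem

The following heuristic is not used in the proofs. A contact resistance acts much like an extra length of material, an idea familiar in physics as the Kapitza length. Over a horizon $N\asymp\delta^{-2}$, one expects to learn the local moments of $\mu$ up to errors of order $\delta$. With the origin near $\xi$, and up to known constants, the first two moments are

$$m_0=a\xi+\rho,\qquad m_1=a\xi^2/2+\rho\xi,\qquad\text{so that}\quad m_0^2-2am_1=\rho^2 .$$

The map $(\xi,\rho)\mapsto(m_0,m_1)$ has Jacobian determinant $-\rho$. Near perfect contact, it is therefore $\rho^2$ that is determined up to an error $|a|\delta$. This suggests working with the two directions

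$$\partial_1=\partial_\rho,\qquad\partial_2=\partial_\xi-a\,\partial_\rho .\tag{2.5}$$

The second one moves the interface while keeping the total resistance fixed.

## 3 Proposed method and its convergence analysis

### 3.1 Definition of the estimator

Set $S(\varphi,\psi)=\frac2N\int_0^NX_\varphi X_\psi\,dt$. All optimisers below are chosen measurably.

*Step 1: localisation.* Let $b_i=S(K_i'',K_i'')/\|K'\|^2$. Let $\hat\theta_-$ and $\hat\theta_+$ be the projections of $1/b_1$ and $1/b_n$ onto $[\underline\theta,\overline\theta]$. Let $\hat k$ maximise the cumulative sum

$$(b_1-b_n)\sum_{i\le k}\Big(b_i-\frac{b_1+b_n}2\Big),\qquad 3\le k\le n-2 .$$

Move the spatial origin to $\hat k$. Denote by $f_1,f_2,f_3$ the kernels of the cells $[-3,-2]$, $[-2,-1]$, $[1,2]$, normalised to have integral one. Let $f_0$ be the average of the normalised kernels of $[-1,0]$ and $[0,1]$. Put

$$D=f_3-f_2,\qquad y_j=\int xf_j(x)\,dx,\qquad\gamma=\iint(x-y)^+f_2(x)f_2(y)\,dx\,dy .$$

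*Step 2: total resistance.* For $\xi\in[-1,1]$, the resistance between the kernels $f_2$ and $f_3$ is

$$R=R_\theta(\xi,\rho)=\langle M,D\rangle=\frac{\xi-y_2}{\theta_-}+\frac{y_3-\xi}{\theta_+}+\rho\asymp1+\rho .$$

We estimate $\kappa=1/R$ and $\nu=\langle M,f_0-f_2\rangle/R\in[0,1]$ by

$$\hat\kappa=\frac{\hat\theta_-S(D,f_2-f_1)+1-\gamma}{Q},\qquad\hat\nu=\frac{S(D,f_0-f_2)+\gamma/\hat\theta_-}{Q},\qquad Q=S(D,D)+\frac\gamma{\hat\theta_-}+\frac\gamma{\hat\theta_+}.$$

*Step 3: reflection.* With $\alpha_\pm=\theta_\pm^{-1/2}$, define the reflection coefficient

$$\Gamma=\Gamma_\theta(\xi,\rho)=e^{-2\alpha_-\xi}\,\frac{\alpha_+-\alpha_-+\rho}{\alpha_++\alpha_-+\rho}$$

and the increasing affine function

$$G_\theta(z)=\frac{\alpha_-}2\iint\big(e^{-\alpha_-|x-y|}+z\,e^{\alpha_-(x+y)}\big)f_2(x)f_2(y)\,dx\,dy .$$

Let $U(t)=X_{f_2}(t)-\int_0^te^{-(t-s)}X_{f_2}(s)\,ds$, and define $\hat\Gamma$ by $G_{\hat\theta}(\hat\Gamma)=\frac2N\int_0^NU^2dt$.

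*Step 4: inversion.* Let $(\hat\xi,\hat\rho)$ minimise over $[-1,1]\times[0,\bar rn]$ the contrast

$$\mathcal C=|\hat\Gamma-\Gamma_{\hat\theta}|+R_{\hat\theta}^{-1/2}\,|\hat\kappa R_{\hat\theta}-1| .$$

The estimators are $\hat\tau=\delta(\hat k+\hat\xi)$ and $\hat r=\delta\hat\rho$.

*A refinement for large resistance.* Put

$$H(\xi)=\int_\xi^\infty f_0,\qquad B_\theta(\xi)=\int\frac{x-\xi}{\theta(x)}\big(f_0-f_2-H(\xi)D\big)(x)\,dx,$$

where $\theta(\cdot)$ jumps at $\xi$. Let $\tilde\xi$ minimise $|H(\cdot)-\hat\nu+\hat\kappa B_{\hat\theta}(\hat\xi)|$ over $[-1,1]$, and set $\tilde\tau=\delta(\hat k+\tilde\xi)$.

### 3.2 Simultaneous estimation of change point and resistance

The rates are

$$r_*=\sqrt{|\eta|\delta^3},\qquad v(r)=\delta^2+\frac{\delta^3}{r+r_*},\qquad w(r)=\delta^{1/2}(\delta+r)^{3/2}+|\eta|\,v(r).$$

**3.1 Theorem.** *If $|\eta|/\delta\to\infty$, then*

$$\hat\tau-\tau=O_{\mathbb P}(v(r)),\qquad\hat r-r=O_{\mathbb P}(w(r)),$$

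*and*

$$(\hat r-r)+a(\hat\tau-\tau)=O_{\mathbb P}\big(\delta^{1/2}(\delta+r)^{3/2}\big).\tag{3.1}$$

**3.2 Theorem.** *Assume in addition that $r\ge\delta$ and that $\max_iK((\tau-x_i)/\delta)$ is bounded away from zero. Then $\tilde\tau-\tau=O_{\mathbb P}(\delta^{5/2}r^{-1/2})$.*

The proofs are given in Section 3.2.2, after the analysis of the statistics from Steps 1–3.

#### 3.2.1 Concentration analysis

We begin with standard Gaussian facts. For the second, compare the concentration analysis in [7] and [6, Proposition 3.5].

**3.3 Lemma.** *Let $Y,Z$ be centred and jointly Gaussian in a separable Hilbert space, and let $C_Y$ be the covariance operator of $Y$.*

1. *$\operatorname{Var}\langle Y,Z\rangle\le2\|C_Y\|\,\mathbb E\|Z\|^2$. If $Y\not\equiv0$, then $\mathbb P(\|Y\|^2\le\varepsilon\mathbb E\|Y\|^2)\le2\sqrt\varepsilon$.*
2. *Let $\Psi(\cdot,\lambda)\in L^1\cap L^2(\mathbb R_+)$ have Fourier transform bounded by one for each $\lambda>0$, and let $g_1,\dots,g_m$ be orthonormal. If $Y_i(t)=\int_0^t\langle\Psi(t-s,A)g_i,dW(s)\rangle$ is well defined, then $\|C_Y\|\le1$ on $L^2([0,N];\mathbb R^m)$.*

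*Proof.* See Appendix A. ∎

Take $\Psi(t,\lambda)=\lambda e^{-\lambda t}$. Together with (2.3), the lemma gives, for $g\in\operatorname{dom}(A)$ and $\psi\in L^2$,

$$\mathbb ES(\psi,Ag)=\langle\psi,g\rangle-\frac1{2N}\langle A^{-1}(1-e^{-2NA})\psi,g\rangle,\qquad\operatorname{Var}S(\psi,Ag)\lesssim\delta^2\|g\|^2\|A^{-1/2}\psi\|^2.\tag{3.2}$$

**3.4 Proposition.** *Let $k_\bullet=\lceil\tau/\delta\rceil$. Then $\hat\theta_\pm-\theta_\pm=O_{\mathbb P}(\delta)$. If $|\eta|/\delta\to\infty$, then $\mathbb P(\hat k\in\{k_\bullet-1,k_\bullet\})\to1$.*

*Proof.* See Appendix A. ∎

By a union bound over these two values, it suffices to prove all $O_{\mathbb P}$ statements for a deterministic origin with $\xi\in[-1,1]$.

The variance of $X_D$ grows with $\rho$. The next lemma identifies combinations of measurements that behave like local noise however large $\rho$ is.

**3.5 Lemma.** *Let $\varphi$ be smooth and supported in $[-3,2]$, with $\|\varphi\|\lesssim1$ and $\int\varphi=\int\varphi M=0$. Define*

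$$g(y)=-\frac1{\theta_-}\int(y-x)^+\varphi(x)\,dx\quad(y<\xi),\qquad g(y)=-\frac1{\theta_+}\int(x-y)^+\varphi(x)\,dx\quad(y>\xi).$$

*Then $g\in\operatorname{dom}(A)$, $Ag=\varphi$, and*

$$|\mathbb ES(D,\varphi)-\langle D,g\rangle|\lesssim\delta^{3/2}R^{1/2},\qquad\operatorname{Var}S(D,\varphi)\lesssim\delta^2R .$$

*Moreover, $S(D,D)/R$ and $R/S(D,D)$ are $O_{\mathbb P}(1)$.*

*Proof.* The function $g$ is uniformly bounded, is supported in $[-3,2]$, and satisfies $-\theta g''=\varphi$ away from $\xi$. Since $\int\varphi=0$, its flux is $J_g(y)=\int_y^\infty\varphi$ on both sides. Since $\int\varphi M=0$,

$$[g]=-\int\frac{x-\xi}{\theta(x)}\varphi(x)\,dx=\rho\int_\xi^\infty\varphi=\rho J_g(\xi).$$

Hence $g\in\operatorname{dom}(A)$ and $Ag=\varphi$.

The oscillation of a function $u$ on $[-2,2]$ is $O((R\,\mathcal E(u))^{1/2})$, and $\int D=0$. So (2.3) gives $\|A^{-1/2}D\|^2\lesssim R$. By (2.3) and (2.4), $\|A^{-1/2}g\|^2\lesssim n$. The bounds on $S(D,\varphi)$ now follow from (3.2), and we also obtain $\mathbb ES(D,D)\lesssim R$.

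For $t\ge N/2$ we have $(1-e^{-2t\lambda})/\lambda\ge1/(\lambda+1/N)$. Therefore, for every $u$ in the form domain,

$$\mathbb ES(D,D)\ge\frac12\,\frac{\langle u,D\rangle^2}{\mathcal E(u)+\|u\|^2/N}.$$

If $\rho\le1$, take $u=f_3$. If $\rho>1$, take $u$ zero to the left of $\xi$ and affine to the right, with $u(\xi+)=1$ and value zero at the endpoint. In this case $\langle u,D\rangle\ge1/2$ for large $n$, and the denominator is $O(1/\rho+1/n)=O(1/\rho)$. Thus $\mathbb ES(D,D)\asymp R$. Markov's inequality and Lemma 3.3(1) finish the proof. ∎

**3.6 Proposition.** *We have $|\hat\kappa-\kappa|+|\hat\nu-\nu|=O_{\mathbb P}(\delta R^{-1/2})$ and $\hat\Gamma-\Gamma=O_{\mathbb P}(\delta)$.*

*Proof.* Since $\langle M,f_2-f_1\rangle=1/\theta_-$, Lemma 3.5 applies to $\varphi=\kappa D-\theta_-(f_2-f_1)$. The formula for $g$ yields

$$\langle f_3,g\rangle=-\kappa\gamma/\theta_+,\qquad\langle f_2,g\rangle=\kappa\gamma/\theta_-+\gamma-1 .$$

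Also $\theta_-S(D,f_2-f_1)=\kappa S(D,D)-S(D,\varphi)=O_{\mathbb P}(1)$. Replacing $\hat\theta_\pm$ by $\theta_\pm$ therefore gives

$$Q(\hat\kappa-\kappa)=\langle D,g\rangle-S(D,\varphi)+O_{\mathbb P}(\delta)=O_{\mathbb P}(\delta R^{1/2}).\tag{3.3}$$

Since $1/Q=O_{\mathbb P}(1/R)$, the bound for $\hat\kappa$ follows.

For $\hat\nu$, take $\varphi=f_0-f_2-\nu D$. Now $\langle f_3,g\rangle=\nu\gamma/\theta_+$ and $\langle f_2,g\rangle=(1-\nu)\gamma/\theta_-$. Hence $Q(\hat\nu-\nu)=S(D,\varphi)-\langle D,g\rangle+O_{\mathbb P}(\delta)$, and we conclude in the same way. The bound for $\hat\Gamma$ is proved in Appendix A. ∎

#### 3.2.2 Derivation of convergence rates

*Proof of Theorem 3.1.* The functions $R_\theta$ and $\Gamma_\theta$ are Lipschitz in $\theta_\pm$, uniformly on $[-1,1]\times[0,\infty)$. Propositions 3.4 and 3.6 thus give

$$\mathcal C(\hat\xi,\hat\rho)\le\mathcal C(\xi,\rho)=O_{\mathbb P}(\delta).$$

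For $R'=R_\theta(\hat\xi,\hat\rho)$ we obtain $\hat\kappa R'-1=O_{\mathbb P}(\delta)\sqrt{R'}$, while $\hat\kappa R-1=O_{\mathbb P}(\delta)\sqrt R$. Since $R,R'\lesssim n$, it follows that $R'/R\to1$ in probability. With $h=\hat\xi-\xi$, we conclude that

$$R'-R=ah+\hat\rho-\rho=O_{\mathbb P}(\delta R^{3/2}),\qquad\Gamma_\theta(\hat\xi,\hat\rho)-\Gamma_\theta(\xi,\rho)=O_{\mathbb P}(\delta).\tag{3.4}$$

The first relation is (3.1).

Using $a=\alpha_-^2-\alpha_+^2$, we find

$$\partial_1\Gamma=\frac{2\alpha_-e^{-2\alpha_-\xi}}{(\alpha_++\alpha_-+\rho)^2},\qquad\partial_2\Gamma=-\rho\,(2\alpha_++\rho)\,\partial_1\Gamma .$$

Thus $\partial_1\Gamma\asymp(1+\rho)^{-2}$ and $-\partial_2\Gamma\asymp\rho\wedge1$.

Of the points $(\xi,\rho)$ and $(\hat\xi,\hat\rho)$, take the one with the smaller total resistance and increase its second coordinate by $|R'-R|$. This changes $\Gamma$ by $O_{\mathbb P}(\delta R^{-1/2})$. The two points are now joined by a segment in direction $\partial_2$.

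The contact resistances at the ends of this segment are non-negative and differ by $|ah|$, and one of them is at least $\rho$. On half of the segment the contact resistance is therefore at least $(\rho\vee|ah|)/2$. Integrating $\partial_2\Gamma$, which has constant sign, and using (3.4) gives

$$|h|\,\big(1\wedge(\rho\vee|ah|)\big)=O_{\mathbb P}(\delta).$$

Hence $h=O_{\mathbb P}\big(\delta+\min\{\delta/\rho,\sqrt{\delta/|\eta|}\}\big)$, that is, $\delta h=O_{\mathbb P}(v(r))$. The bound for $\hat r$ follows from (3.1). ∎

*Proof of Theorem 3.2.* The function $f_0-f_2-H(\xi)D$ has integral zero over $(\xi,\infty)$. Its pairing with $M$ therefore equals $B_\theta(\xi)$, which means that $H(\xi)=\nu-\kappa B_\theta(\xi)$.

The function $B$ is bounded and Lipschitz in $(\xi,\theta_\pm)$. Since $\rho\ge1$, Theorem 3.1 gives $\hat\xi-\xi=O_{\mathbb P}(\delta)$. By Proposition 3.6,

$$\hat\nu-\hat\kappa B_{\hat\theta}(\hat\xi)=H(\xi)+O_{\mathbb P}(\delta\rho^{-1/2}).$$

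Consequently $H(\tilde\xi)-H(\xi)=O_{\mathbb P}(\delta\rho^{-1/2})$. The function $H$ is monotone. By assumption, $-H'=f_0$ is bounded away from zero on a neighbourhood of $\xi$ of fixed size. Thus $\tilde\xi-\xi=O_{\mathbb P}(\delta\rho^{-1/2})$, as claimed. ∎

### 3.3 Optimality and detection of imperfect contact

In the lower bounds the diffusivities may be known. Write $\mathbb P_{\tau,r}$ for the law of all $2n$ measurement processes.

**3.7 Theorem.** *For each $\varepsilon>0$ there is $c>0$ with the following property. Let $\delta$ be small, $|\eta|\ge\delta$, $\tau\in[2\tau_0,1-2\tau_0]$ and $r\le\bar r/2$. In each case below there is an admissible pair $(\tau',r')$ with $r'+r_*\asymp r+r_*$ and*

$$\|\mathbb P_{\tau,r}-\mathbb P_{\tau',r'}\|_{\rm TV}\le\varepsilon$$

*that has the stated separation.*

1. *If $\tau\in\delta\mathbb Z$, then $|\tau'-\tau|\ge c\,v(r)$ and $r'-r\ge c\,w(r)$.*
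2. *If $r\ge\delta$, then $|\tau'-\tau|\ge c\,\delta^{5/2}r^{-1/2}$ and $r'-r\ge c\,w(r)$.*
3. *If $r\le\delta$, then $|\tau'-\tau|\ge c\,v(r)/\Lambda$ and $r'-r\ge c\,w(r)/\Lambda$, where $\Lambda=(1+\eta^2\log n)^{1/2}$.*

Under one of the two parameters, any estimator errs by at least half their separation with probability at least $(1-\varepsilon)/2$. Moreover, $v(r')\asymp v(r)$ and $w(r')\asymp w(r)$. Part 1 thus shows that the rates of Theorem 3.1 are minimax for each order of magnitude of $r$, even if $\tau$ is known to within $3\delta$. Part 2 shows that the rate of Theorem 3.2 is optimal.

The theorem rests on an information inequality in the directions (2.5).

**3.8 Proposition.** *Let $q=\operatorname{dist}(\xi,\mathbb Z)$ and*

$$\iota_1=(1+\rho)^{-3/2},\qquad\iota_2=\frac\rho{1+\rho}\Big(1+q^2\rho+\eta^2q^2\log(2+1/\rho)\Big)^{1/2},$$

*with $\iota_2=0$ for $\rho=0$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for large $n$. If $(\xi_s,\rho_s)_{0\le s\le h}$ is a segment of admissible parameters with velocity $\pm\partial_i$, then the laws of the data at its endpoints have total variation distance at most*

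$$\varepsilon+C_\varepsilon\,n\int_0^h\iota_i(\xi_s,\rho_s)\,ds .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.7.* Put $\rho_*=\rho+\sqrt{|\eta|\delta}\ge\delta$ and let $c_0\in(0,1)$. First follow the segment

$$(\xi_s,\rho_s)=(\xi-s\operatorname{sgn}a,\ \rho+|a|s),\qquad0\le s\le h,$$

where in the three cases, respectively,

$$h=\frac{c_0\delta}{\rho_*\wedge1},\qquad h=\frac{c_0\delta}{\sqrt\rho},\qquad h=\frac{c_0\delta}{\rho_*\Lambda}.$$

In each case $h\le1$ and $\rho_s\lesssim\rho_*$.

In case 1 we have $q_s\le s$. Hence $q_s^2\rho_s\lesssim h^2\rho_*\lesssim1$ and

$$\eta^2q_s^2\log(2+1/\rho_s)\lesssim(as)^2\log(2+1/|as|)\lesssim1,$$

so $\iota_2\lesssim\rho_*\wedge1$ on the segment. In case 2, $\iota_2\lesssim\sqrt\rho$. In case 3, $\iota_2\lesssim\rho_*\Lambda$, because $x^2\log(2+1/x)$ is increasing and $\rho_*\ge\delta$. Thus $n\int_0^h\iota_2\,ds\lesssim c_0$ in every case.

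Next, increase the resistance by a further $c_0\delta(1+\rho)^{3/2}$. On this second segment, $n\int\iota_1\,ds\le c_0$. Apply Proposition 3.8 with $\varepsilon/4$ to both segments. For small $c_0$, the total variation distance is at most $\varepsilon$.

The endpoint satisfies

$$|\tau'-\tau|=\delta h,\qquad r'-r=|a|\delta h+c_0\delta^{1/2}(\delta+r)^{3/2},$$

which gives the asserted separations. Both quantities tend to zero, so the path is admissible. Finally, $\delta(1+\rho)^{3/2}\lesssim\delta+\delta^{1/2}\rho\lesssim\rho_*$, whence $r'+r_*\asymp r+r_*$. ∎

**3.9 Corollary.** *Let $|\eta|/\delta\to\infty$ and $0<r_\delta\le\bar r$. Consider testing $r=0$ against $r\ge r_\delta$ with $\tau$ unknown. The smallest possible sum of the two maximal error probabilities tends to $0$ if $r_\delta/r_*\to\infty$, and to $1$ if $r_\delta/r_*\to0$. If $\tau$ is known, the same holds with $\delta^2$ in place of $r_*$.*

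*Proof.* We have $r_*\le w(0)$ and $w(r)\lesssim r_*+\delta^{1/2}r$. So the test $\{\hat r>r_\delta/2\}$ proves the first claim, and Theorem 3.7(1) at $r=0$ proves the second.

For known $\tau$, replace $\hat r$ by $\hat r+(1/\hat\theta_--1/\hat\theta_+)(\hat\tau-\tau)$. By (3.1) and Proposition 3.4, this estimator has error $O_{\mathbb P}(\delta^2+\delta^{1/2}r)$. The matching lower bound is Proposition 3.8 with $i=1$. ∎

### 3.4 A limit theorem for fixed resistance

A limit law requires the choice of window to be asymptotically independent of the data. We therefore move the origin to $\lfloor\hat\tau/\delta+Z\rfloor$, where $Z$ is independent of the data and uniform on $[1/4,3/4]$. We recompute $\hat\kappa$ there and express $\hat\xi$ in the new coordinates. Let

$$\sigma^2(\xi)=\int_{-3}^\xi\Big(\int(y-x)^+(f_1-f_2)(x)\,dx\Big)^2dy .$$

**3.10 Theorem.** *For fixed $\theta_-\ne\theta_+$, $\tau$ and $r>0$,*

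$$\frac{\delta\big(\int_0^NX_D^2\,dt\big)^{1/2}}{\sigma(\hat\xi)}\Big(\frac{\hat\kappa}\delta-\frac1r\Big)\overset{d}{\longrightarrow}\mathcal N(0,1).$$

*The normalising factor is of exact order $\delta^{-1/2}$ in probability.*

*Proof.* By Theorem 3.1, the origin equals $\lfloor\tau/\delta+Z\rfloor$ with probability tending to one. Conditioning on $Z$, we may take it to be deterministic, with $|\xi|\le3/4$. Here $R\asymp n$, so the last assertion follows from Lemma 3.5. Let $\varphi$ and $g$ be as in (3.3). Then

$$\kappa=\delta/r+O(\delta^2),\qquad\|g\|=\sigma(\xi)+O(\delta)\asymp1 .$$

Split $g=g_1+g_2$, where $g_1=\mathbf 1_{[0,\sqrt\delta]}(A)g$. By (2.4),

$$\|g_1\|^2=\langle g_1,g\rangle\lesssim\|g_1\|_\infty\lesssim\delta^{1/8}\|g_1\| .$$

Thus $\|g_1\|\lesssim\delta^{1/8}$, while $\|A^{-1/2}g_2\|\lesssim\delta^{-1/4}$. Write $W_g=\langle W,g\rangle$. Itô's formula for $X_DX_{g_2}$ gives

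$$S(D,Ag_2)=\frac2N\int_0^NX_D\,dW_{g_2}+\frac2N\int_0^NX_{g_2}\,dW_D-S(g_2,AD)-\frac2N(X_DX_{g_2})(N)+2\langle D,g_2\rangle .$$

By (2.3) and (3.2), the second, third and fourth terms have standard deviation $O(\delta^{3/4})$. Similarly, $S(D,Ag_1)$ and $\frac2N\int X_D\,dW_{g_1}$ have standard deviation $O(\delta^{5/8})$. Centre these terms and use the bias bound of Lemma 3.5. Then (3.3) becomes

$$\hat\kappa-\frac\delta r=-\frac{\int_0^NX_D\,dW_g}{\int_0^NX_D^2\,dt}+o_{\mathbb P}(\delta^{3/2}).\tag{3.5}$$

Return to the original variables. On the form domain, the functional $u\mapsto[u]$ differs from the difference of the averages of $u$ over the two kernels by $O(\delta^{1/2}\mathcal E(u)^{1/2})$. By (2.3), the process $Y_\delta(t)=\delta^{1/2}X_D(t/\delta^2)$ therefore converges in $L^2(\mathbb P\otimes dt)$ to the adapted Gaussian process $Y(t)=[X(t)]$. Lemma 3.5 shows that $\int_0^TY^2dt>0$ almost surely.

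The Brownian motion $B_\delta(t)=\delta W_g(t/\delta^2)/\|g\|$ is the original noise tested against a unit vector with shrinking support. These vectors converge weakly to zero. So the covariance of $B_\delta(t)$ with any fixed Wiener integral tends to zero. Approximate $Y$ in $L^2(\mathbb P\otimes dt)$ by adapted Gaussian step processes. Joint Gaussianity and the Itô isometry then give

$$\Big(\int_0^TY_\delta\,dB_\delta,\int_0^TY_\delta^2\,dt\Big)\overset d\longrightarrow\Big(\int_0^TY\,dB_0,\int_0^TY^2\,dt\Big),$$

where $B_0$ is a Brownian motion independent of $Y$. The claim follows from (3.5). ∎

## 4 Discussion

**The cost of unknown contact.** If $r=0$ is known, (3.1) shows that $\hat\tau+\hat r/a$ approximates $\tau$ to order $\delta^2/|\eta|$. Without that knowledge, it is the apparent change point $\tau+r/a$ that is determined to this accuracy, as long as $r\lesssim\delta$. The minimax rate for $\tau$ itself is $v(0)\asymp\delta^{3/2}|\eta|^{-1/2}$, which is slower by the factor $\sqrt{|\eta|/\delta}$. It is still $o(\delta)$, so the grid spacing is not the limit on precision suggested in [7, Section 4]. At $|\eta|\asymp\delta$ it meets the rate $\delta^3/\eta^2$ of [7].

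Square-root losses of this kind are known from models with a singular information matrix [8] and from finite mixtures [3]. Here the singularity is visible in (B.2) below: at $\rho=0$, the spectral density of the measurements has derivative zero in direction $\partial_2$.

**On the lower bounds.** Earlier lower bounds for local measurements [2] concern constant coefficients, and the general inequalities of [6] assume generators with a common domain. In our problem the parameter determines the domain. The proof instead pins the solution at a later time, which splits the experiment exactly into independent frequencies. At each frequency, the derivative of the covariance has rank at most four.

**Perspectives.** The rates are sharp in the minimax sense over $\tau$. At a prescribed position off the grid and for $r\le\delta$, the bounds can differ by the factor $\Lambda$, and we have not decided whether this logarithm can be gained. We have also not treated optimal constants, jump heights $\eta=O(\delta)$, or a resistance that varies along an interface in higher dimensions.

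## Appendix A. Proofs for the concentration analysis

*Proof of Lemma 3.3.* Write $Y=L_1\zeta$ and $Z=L_2\zeta$, with a standard Gaussian sequence $\zeta$ and Hilbert–Schmidt operators $L_1,L_2$. Then

$$\operatorname{Var}\langle Y,Z\rangle\le2\|L_1^*L_2\|_{\rm HS}^2\le2\|L_1\|^2\|L_2\|_{\rm HS}^2 .$$

Next, $\mathbb Ee^{-t\|Y\|^2}=\det(1+2tC_Y)^{-1/2}\le(2t\,\mathbb E\|Y\|^2)^{-1/2}$. Markov's inequality with $1/t=\varepsilon\mathbb E\|Y\|^2$ completes part 1.

For part 2, the variance of $\sum_i\int_0^Nh_iY_i\,dt$ equals

$$\int_0^N\Big\|\int_s^N\Psi(t-s,A)\sum_ih_i(t)g_i\,dt\Big\|^2ds .$$

Plancherel's theorem in each eigenspace of $A$ bounds this by $\sum_i\|h_i\|^2$. ∎

*Proof of Proposition 3.4.* For $i\ne k_\bullet$ we have $K_i\in\operatorname{dom}(A)$ and $AK_i=-\theta_iK_i''$, where $\theta_i$ is the diffusivity on cell $i$. By (3.2), $\mathbb Eb_i=1/\theta_i+O(\delta^2)$.

Let $I$ be a set of indices lying on one side of $k_\bullet$. The $K_i$ are orthonormal, so Lemma 3.3 gives $\operatorname{Var}(\sum_{i\in I}b_i)\lesssim|I|\delta^2$. The $L^4$- and $L^2$-norms are equivalent on Gaussian polynomials of degree two [4, Theorem 5.10]. Hence

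$$\mathbb E\Big|\frac1{|I|}\sum_{i\in I}(b_i-1/\theta_i)\Big|^4\lesssim\frac{\delta^4}{|I|^2}.$$

The choices $I=\{1\}$ and $I=\{n\}$ give the bounds for $\hat\theta_\pm$.

Now sum over these two sets, all blocks ending at $k_\bullet-1$, and all blocks starting at $k_\bullet+1$. With probability $1-O(\delta^4/\eta^4)$, all these averages are smaller than $|a|/8$ in modulus. On this event $b_1-b_n$ has the sign of $a$. The sum of $b_i-(b_1+b_n)/2$ has that sign on each left block and the opposite sign on each right block. So the criterion at $k<k_\bullet-1$ is smaller than at $k_\bullet-1$, and at $k>k_\bullet$ it is smaller than at $k_\bullet$. This holds whatever the value of $b_{k_\bullet}$. ∎

*Proof of the bound for $\hat\Gamma$ in Proposition 3.6.* We have $U(t)=\int_0^t\langle\Psi(t-s,A)f_2,dW(s)\rangle$ with

$$\Psi(t,\lambda)=\frac{\lambda e^{-\lambda t}-e^{-t}}{\lambda-1},$$

extended continuously to $\lambda=1$. Its Fourier transform $i\omega/((1+i\omega)(\lambda+i\omega))$ is bounded by one, and

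$$\int_0^\infty\Psi^2\,dt=\frac1{2(1+\lambda)},\qquad\int_0^\infty t\,\Psi^2\,dt=\frac1{2(1+\lambda)^2}.$$

Hence $\frac2N\int_0^NU^2dt$ has mean $\langle(1+A)^{-1}f_2,f_2\rangle+O(1/N)$. By Lemma 3.3, its variance is $O(1/N)$.

Consider $1+A$ on the whole line, with a source at $y<\xi$. Substitution in (2.1) verifies that its Green function is

$$\frac{\alpha_-}2\big(e^{-\alpha_-|x-y|}+\Gamma e^{\alpha_-(x+y)}\big)\quad(x<\xi),\qquad\frac{\alpha_-\alpha_+\,e^{-\alpha_-(\xi-y)-\alpha_+(x-\xi)}}{\alpha_++\alpha_-+\rho}\quad(x>\xi).$$

Cut off the whole-line solution with source $f_2$ within distance one of the endpoints. The resulting function $u$ lies in $\operatorname{dom}(A)$ and satisfies $\|(1+A)u-f_2\|=O(e^{-cn})$. Thus $\langle(1+A)^{-1}f_2,f_2\rangle=G_\theta(\Gamma)+O(e^{-cn})$.

It follows that $G_{\hat\theta}(\hat\Gamma)=G_\theta(\Gamma)+O_{\mathbb P}(\delta)$. The coefficients of $G_\theta$ are Lipschitz in $\theta_-$, its slope is bounded away from zero, and $\Gamma$ is bounded. This proves the claim. ∎

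## Appendix B. Proof of Proposition 3.8

Let $V$ be the real span of all $K_i$ and $K_i''$. On each cell, $f\in V$ lies in a translate of one fixed two-dimensional space, and $f$ and $f'$ vanish at the integers. Consequently,

$$\|f\|_{H^2}+\|f\|_{C^2}\lesssim\|f\|,\qquad|f(\xi)|+|f'(\xi)|\lesssim q\|f\|.\tag{B.1}$$

**Step 1: pinning.** Fix $L\ge2$. The coordinates of $X$ in the eigenbasis of $A$ are independent Ornstein–Uhlenbeck processes, with rates satisfying $\lambda_jN\gtrsim j^2$. Condition each of them to vanish at time $LN$, and let $\mathbb Q$ be the resulting law of the measurements on $[0,N]$.

If $p_t$ is the transition density of the $j$th coordinate, its conditioned law on $[0,N]$ has density

$$\frac{p_{(L-1)N}(x(N),0)}{p_{LN}(0,0)}\le\big(1-e^{-2(L-1)N\lambda_j}\big)^{-1/2}$$

with respect to the original law. Therefore $\mathbb Q\le C_L\mathbb P$, where $C_L=\prod_j(1-e^{-c(L-1)j^2})^{-1/2}\to1$ as $L\to\infty$. Choose $L$ so that $\|\mathbb Q-\mathbb P\|_{\rm TV}\le1-1/C_L\le\varepsilon/2$ for all parameters. From now on constants may depend on $L$.

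The $j$th conditioned coordinate has covariance operator $(-\partial_t^2+\lambda_j^2)^{-1}$ on $[0,LN]$, with Dirichlet conditions. Hence the sine coefficients of the measurements at the frequencies $\omega_k=\pi k/(LN)$, $k\ge1$, are independent centred Gaussian vectors. Their covariances are the positive definite quadratic forms

$$F_\omega(f)=\langle(\omega^2+A^2)^{-1}f,f\rangle,\qquad f\in V,\quad\omega=\omega_k .$$

**Step 2: derivatives of the covariance.** Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions. For $f\in V$ put

$$z=i\omega,\qquad u=(z+A)^{-1}f,\qquad u_0=(\omega^2+A^2)^{-1}f,\qquad m=\langle u,f\rangle .$$

Then $u=Au_0-i\omega u_0$ and

$$F_\omega(f)=-\omega^{-1}\operatorname{Im}m=\|u\|^2=\|Au_0\|^2+\omega^2\|u_0\|^2 .$$

On each side of $\xi$, the function $u$ is a fixed particular solution plus a multiple of a fixed homogeneous solution, both vanishing at the outer endpoint. The two coefficients solve the linear system (2.1), which is invertible because $z$ is not real. They are therefore smooth in $(\xi,\rho)$, and so is $m$.

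Let a tilde refer to a second parameter value. Integration by parts, with $f=zu-J_u'$ and $d\tilde u=J_{\tilde u}\,d\tilde\mu$, gives $\tilde m=z\langle u,\tilde u\rangle+\int J_uJ_{\tilde u}\,d\tilde\mu$. Exchanging the roles and subtracting, we get

$$\tilde m-m=\int J_uJ_{\tilde u}\,d(\tilde\mu-\mu).$$

A shift of $\xi$ by $h>0$ adds $a\mathbf 1_{(\xi,\xi+h)}dx+\rho(\mathrm{Dirac}_{\xi+h}-\mathrm{Dirac}_\xi)$ to $\mu$. The interval $(\xi,\xi+h)$ lies to the right of the interface for $u$ and to the left of it for $\tilde u$. Write $J=J_u(\xi)$, $p=J_u'=zu-f$ and $p_\pm=p(\xi\pm)$. Letting $h\downarrow0$ gives $\partial_\xi m=aJ^2+\rho J(p_++p_-)$, and likewise $\partial_\rho m=J^2$. Thus

$$\partial_1m=J^2,\qquad\partial_2m=\rho J\,(p_++p_-).\tag{B.2}$$

Each expression is a product of two complex-valued linear functionals of $f$. So $\partial_iF_\omega$ has rank at most four.

**Step 3: a lower bound for the covariance.** Let $0\le\chi\le1$ be smooth, zero near $\xi$, and equal to one outside a small neighbourhood of $\xi$ of fixed size. By (B.1), this size can be chosen so that $\langle f,\chi f\rangle\ge\|f\|^2/2$. Moreover, $\chi f\in\operatorname{dom}(A)$ and $\|A(\chi f)\|\lesssim\|f\|$. The identity $\langle f,\chi f\rangle=\langle u,(z+A)(\chi f)\rangle$ now yields

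$$\|f\|\lesssim(1+\omega)\|u\|.\tag{B.3}$$

Put $\ell=\omega^{-1/2}$, and note that $\ell\lesssim n$ for $\omega\ge\omega_1$. In the next two steps we find $\beta_i(\omega)$ such that $|\partial_iF_\omega(f)|\lesssim\beta_i(\omega)F_\omega(f)$ for all $f\in V$.

**Step 4: low frequencies, $\ell\ge1$.** The Sobolev inequality on each side of $\xi$, together with $[\varphi]=\rho J_\varphi(\xi)$, gives

$$|\varphi(\xi\pm)|+(l+\rho)|J_\varphi(\xi)|\lesssim l^{-1/2}\|\varphi\|+l^{3/2}\|A\varphi\|,\qquad\varphi\in\operatorname{dom}(A),\quad1\le l\lesssim n .$$

By (B.3), $\|Au\|\lesssim\|u\|$. Apply the inequality to $u$ with $l=1$ and to $u_0$ with $l=\ell$:

$$|u(\xi\pm)|+(1+\rho)|J|\lesssim\|u\|,\qquad|J_{u_0}(\xi)|\lesssim\frac{\ell^{3/2}}{\ell+\rho}\|u\| .$$

Since $\operatorname{Im}J=-\omega J_{u_0}(\xi)$, formula (B.2) gives

$$\partial_1F_\omega(f)=2J_{u_0}(\xi)\operatorname{Re}J,\qquad\partial_2F_\omega(f)=-\rho\operatorname{Re}\big(J\,(u(\xi+)+u(\xi-))\big)-2\rho f(\xi)J_{u_0}(\xi).$$

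By (B.1) and (B.3), $|f(\xi)|\lesssim q\|u\|$. We may therefore take

$$\beta_1=\frac{\ell^{3/2}}{(1+\rho)(\ell+\rho)},\qquad\beta_2=\frac\rho{1+\rho}+q\,\frac{\rho\,\ell^{3/2}}{\ell+\rho}.\tag{B.4}$$

**Step 5: high frequencies, $\ell<1$.** Normalise $\|f\|=1$. By (B.3), $|\partial_iF_\omega(f)|/F_\omega(f)\lesssim\omega|\partial_im|$.

On each side of $\xi$, the function $p$ solves $p''-(z/\theta_\pm)p=-f''$ and vanishes at the outer endpoint. On $(\xi,n)$, test this equation against

$$\frac{\sinh(\zeta(n-x))}{\sinh(\zeta(n-\xi))},\qquad\zeta=\sqrt{z/\theta_+},\quad\operatorname{Re}\zeta>0,$$

which has $L^1$-norm $O(\ell)$. Proceed in the same way on $(0,\xi)$. Since $\|f''\|_\infty\lesssim1$, Green's identity gives

$$p_\pm=\mp t_\pm\,p'(\xi\pm)+O(\ell^2),\qquad t_\pm=\sqrt{\theta_\pm/z}\,\big(1+O(e^{-cn/\ell})\big).$$

Insert $p'(\xi\pm)=zJ/\theta_\pm-f'(\xi)$ and $p_+-p_-=\rho zJ$. We obtain

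$$zJ\Big(\rho+\frac{t_+}{\theta_+}+\frac{t_-}{\theta_-}\Big)=(t_++t_-)f'(\xi)+O(\ell^2),$$

$$p_++p_-=zJ\Big(\frac{t_-}{\theta_-}-\frac{t_+}{\theta_+}\Big)+(t_+-t_-)f'(\xi)+O(\ell^2).$$

Here $\operatorname{Re}t_\pm\asymp|t_\pm|\asymp\ell$, and both differences in the second line are $O(\ell(|\eta|+\ell))$. Hence

$$|zJ|\lesssim\frac{\ell(q+\ell)}{\ell+\rho},\qquad|p_++p_-|\lesssim\ell(|\eta|q+\ell).$$

By (B.2) and $\ell/(\ell+\rho)\le1/(1+\rho)$, we may take

$$\beta_1=\frac{\ell^2}{(1+\rho)^2},\qquad\beta_2=\frac{\rho\,\ell^2}{1+\rho}+|\eta|q\,\frac{\rho\,\ell^2}{\ell+\rho}.\tag{B.5}$$

**Step 6: summation.** The Fisher information of frequency $\omega$ in direction $\partial_i$ is $\frac12\operatorname{tr}\big((F_\omega^{-1}\partial_iF_\omega)^2\big)$. By the rank bound, this is $O(\beta_i(\omega)^2)$.

The expressions (B.4) and (B.5) are comparable at $\ell=1$, and they vary by a bounded factor on each interval $[\omega,2\omega]$. Thus

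$$\sum_{k\ge1}\beta_i(\omega_k)^2\lesssim N\int_0^\infty\beta_i^2\,\ell^{-3}\,d\ell\lesssim n^2\iota_i^2 .$$

For the last inequality we used

$$\int_1^\infty\frac{d\ell}{(\ell+\rho)^2}=\frac1{1+\rho},\qquad\int_0^1\frac{\ell\,d\ell}{(\ell+\rho)^2}\lesssim\frac{\log(2+1/\rho)}{(1+\rho)^2}.$$

For a smooth family of densities $\pi_s$ with Fisher information $\mathcal I_s$, the Cauchy–Schwarz inequality gives $\|\partial_s\pi_s\|_{L^1}\le\mathcal I_s^{1/2}$. So the laws of any finite set of sine coefficients at the two ends of the segment have total variation distance at most $C_\varepsilon n\int_0^h\iota_i\,ds$. Cylinder sets generate the product $\sigma$-field, so the same bound holds for the full sequences, and hence for the laws $\mathbb Q$. Step 1 completes the proof. ∎

## References

[1] R. Altmeyer and M. Reiß. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* 31 (2021).

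[2] R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* 52 (2024).

[3] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23 (1995).

[4] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[5] A. Lejay. The snapping out Brownian motion. *Ann. Appl. Probab.* 26 (2016).

[6] G. Pasemann and M. Reiß. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

[7] M. Reiß, C. Strauch and L. Trottner. Change point estimation for a stochastic heat equation. arXiv:2307.10960.

[8] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6 (2000).

[9] E. T. Swartz and R. O. Pohl. Thermal boundary resistance. *Rev. Mod. Phys.* 61 (1989).

[10] A. Tiepner and L. Trottner. Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.

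[11] G. F. Umbricht, D. Rubio and D. A. Tarzia. Estimation technique for a contact point between two materials in a stationary heat transfer problem. arXiv:2104.01212.

[12] A. Van Werde and J. Sanders. Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.

[13] L. Zhuo, D. Lesnic and S. Meng. Reconstruction of the heat transfer coefficient at the interface of a bi-material. *Inverse Probl. Sci. Eng.* 28 (2020).
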